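\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal dividend payments under constraints on the distribution of the time of ruin: Log-convex claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study de Finetti's problem under an arbitrary family of monotone constraints on the law of the time of ruin, such as a lower bound on the whole survival curve, and with a general discount function. The reserves follow a spectrally negative L\'evy process whose jump measure has a log-convex tail. If the process has non-negative mean, or if the constraints are concave, we prove that there is no duality gap and that a deterministic time-dependent barrier is optimal. In the Cram\'er--Lundberg model with continuous claims of finite mean these hypotheses are exact: strong duality holds for all such constraints and discount functions if and only if the claim tail is log-convex and the safety loading is non-negative.
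\end{abstract}

\section{Introduction}\label{Int}

In the Cram\'er--Lundberg model an insurer collects premiums at a constant rate and pays claims that form a compound Poisson process. De Finetti \cite{DF} proposed to value such a company by the largest expected present value of the dividends it can distribute before ruin. The best policy is often a \emph{barrier strategy}, which pays out whatever exceeds a given level. This is not always so \cite{AM}, but Loeffen and Renaud \cite{LR} proved it for all spectrally negative L\'evy processes whose jump measure has a log-convex tail.

A constant barrier makes ruin certain, so it is natural to ask for some guarantee on the time of ruin $\tau$. Building on the penalized problem of \cite{TA}, Hern\'andez and Junca \cite{HJ} imposed the constraint $\E\int_0^\tau e^{-\delta s}ds\geq K$, where $\delta$ is the rate at which dividends are discounted. Their main theorem says that, for exponential claims, this problem has no duality gap. The theorem was extended in \cite{HJM} to spectrally negative processes with a completely monotone jump density, to transaction costs and to the dual model, and in \cite{JMPY} to absolutely continuous strategies. These papers have a single constraint, discounted at the same rate as the dividends. The Lagrangian problem is then time-homogeneous and can be solved in closed form.

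Other constraints destroy this structure. The constraint $\E[\tau]\geq K$ is mentioned in \cite{HJ} as one for which no technique was available. Strini and Thonhauser \cite{ST} allow two different discount rates in a diffusion model, and look for an equilibrium rather than an optimum. Hipp \cite{Hipp03,Hipp18} bounds the probability of ultimate ruin, and gives a Bellman equation in a discrete model and numerical methods in continuous ones. For Brownian reserves on a finite horizon, Grandits \cite{Gr} treats a bound on the ruin probability through a sequence of penalized problems, each solved by a time-dependent barrier. Such barriers also solve the unconstrained finite-horizon problem for Brownian reserves \cite{DE} and for renewal models with exponential claims \cite{Miao}.

Here we constrain the whole distribution of $\tau$. We allow any family, finite or not, of constraints $\E[g_i(\tau)]\geq K_i$ with $g_i$ non-decreasing. A regulator may, for example, require $\PP(\tau\geq t)\geq K_t$ for every $t$. Under the condition of \cite{LR} we prove strong duality and the existence of an optimal deterministic barrier, provided that the reserves have non-negative mean or the $g_i$ are concave (Theorem \ref{main}). This contains \cite[Theorem 4.2]{HJ} and \cite[Theorem 4.12]{HJM}. We then show that in the Cram\'er--Lundberg model the hypotheses are necessary (Theorem \ref{converse}). In particular the sign of the safety loading, which plays no role in \cite{HJ}, now matters. If it is negative, a single bound on a finite-horizon ruin probability produces a duality gap, even with exponential claims and exponential discounting.

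Since no closed forms are available, we work on a lattice, in the spirit of \cite{KD}, and pass to the limit. The main difficulty is that, with jumps, concavity of the value function does not propagate by itself through Bellman's equation. We pair it with a monotonicity property of the generator applied to the value function, and show that the pair does propagate.

Section \ref{problem} states the problem and its dual. Section \ref{lattice} solves the Lagrangian problem on a lattice. Section \ref{gap} proves the duality theorem and its converse, and Section \ref{examples} applies them to specific constraints. Section \ref{concl} lists some open questions. The approximation arguments are collected in the appendix.

\section{Problem formulation}\label{problem}

Let $X$ be a spectrally negative L\'evy process with non-monotone paths, with its completed natural filtration. Under $\PP_x$ it starts at $x\geq0$. Let $\bar\Pi(y)$ be the rate of downward jumps of size greater than $y$. The Laplace exponent can be written as
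\begin{equation}\label{psi}
\psi(\theta)=\log\E_0[e^{\theta X_1}]=\theta\Big(c_0+\frac{\sigma^2\theta}{2}+\int_0^\infty\big(\one_{\{y\leq1\}}-e^{-\theta y}\big)\bar\Pi(y)\,dy\Big),\qquad\theta>0,
\end{equation}
and the mean is $\mu:=\E_0[X_1]=c_0-\int_1^\infty\bar\Pi(y)dy\in[-\infty,\infty)$. The Cram\'er--Lundberg model is the case
\begin{equation}\label{CL}
X_t=x+ct-\sum_{i:\,T_i\leq t}Y_i,
\end{equation}
where $c>0$, the $T_i$ are the points of a Poisson process of rate $\lambda>0$, and the claims $Y_i>0$ are i.i.d.\ with distribution function $G$ and independent of the $T_i$. Then $\bar\Pi=\lambda\bar G$ with $\bar G=1-G$, and $\mu=c-\lambda\E[Y_1]$. Our hypothesis on the jumps is
\begin{equation}\label{LC}\tag{LC}
\bar\Pi\equiv0,\quad\text{or}\quad\bar\Pi>0\text{ and }\log\bar\Pi\text{ is convex on }(0,\infty).
\end{equation}
It holds for every completely monotone jump density, and so for mixtures of exponentials, for Pareto (Lomax) claims, and for Weibull and gamma claims with shape at most one.

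A dividend process $D$ is \emph{admissible} if it is adapted, non-decreasing and c\`adl\`ag, $D_{0-}=0$, and the measure $dD$ does not charge $\{t:X_t<D_t\}$. The last condition says that a payment never leaves a deficit. We write $\Theta$ for the set of these processes. The time of ruin and the dividends received up to time $t$ are
\[
\tau^D:=\inf\{t\geq0:X_t<D_t\},\qquad L^D_t:=D_{t\wedge\tau^D}.
\]
Freezing $D$ at $\tau^D$, as in \cite{HJ}, does not change $L^D$ and cannot bring ruin forward, so it does not affect the optimal values below. Let $\tau^\infty$ be the time of ruin when nothing is paid. Admissibility and the maximal inequality for the martingale $e^{X_t-t\psi(1)}$ give
\begin{equation}\label{bounds}
\tau^D\leq\tau^\infty,\qquad L_t^D\leq\sup_{s\leq t}X_s,\qquad\E_x\Big[\sup_{s\leq t}X_s\Big]\leq x+1+t\psi(1)^+.
\end{equation}

A \emph{discount function} is a non-increasing, left-continuous, integrable function $w:[0,\infty)\to[0,\infty)$. Equivalently, $w(t)=\nu([t,\infty))$ for a finite measure $\nu$ on $[0,\infty)$ with finite first moment. The classical choice is $w(t)=e^{-\delta t}$. The value of $D$ is
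\[
\V^D(x):=\E_x\Big[\int_{[0,\infty)}w(t)\,dL^D_t\Big]=\int_{[0,\infty)}\E_x[L_t^D]\,\nu(dt),
\]
which is bounded in $D$ by \eqref{bounds}.

A \emph{constraint function} is a non-decreasing right-continuous function $g:[0,\infty]\to[0,\infty]$, finite on $[0,\infty)$, such that $\E_x[g(\tau^\infty)]<\infty$ for all $x$. We call it concave if it is concave on $[0,\infty)$. Given any index set $I$, constraint functions $(g_i)_{i\in I}$ and real numbers $K=(K_i)_{i\in I}$, the problem is
\begin{equation}\label{P1}\tag{P1}
V(x):=\sup_{D\in\Theta}\ \V^D(x)\quad\text{s.t.}\quad\E_x[g_i(\tau^D)]\geq K_i\quad\text{for all }i\in I,
\end{equation}
with $\sup\emptyset=-\infty$. A multiplier is a family $\Lambda=(\Lambda_i)_{i\in I}$ of non-negative numbers, only finitely many of them non-zero. We then write $\Lambda\geq0$. The Lagrangian problem is
\begin{equation}\label{P2}\tag{P2}
V_\Lambda(x):=\sup_{D\in\Theta}\V^D_\Lambda(x),\qquad\V^D_\Lambda(x):=\V^D(x)+\sum_{i\in I}\Lambda_i\big(\E_x[g_i(\tau^D)]-K_i\big),
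\end{equation}
and the dual problem is
\begin{equation}\label{D}\tag{D}
\inf_{\Lambda\geq0}V_\Lambda(x).
\end{equation}

\begin{remark}\label{weak}
Clearly $V(x)\leq\inf_{\Lambda}V_\Lambda(x)$. More generally, let $D^1,D^2\in\Theta$ and let $\vartheta_1,\vartheta_2\geq0$ add up to one. If $\sum_k\vartheta_k\E_x[g_i(\tau^{D^k})]\geq K_i$ for all $i$, then $\inf_\Lambda V_\Lambda(x)\geq\sum_k\vartheta_k\V^{D^k}(x)$. Tossing a coin at time zero to choose between $D^1$ and $D^2$ is not admissible, however. In the model \eqref{CL} every strategy is deterministic until the first claim.
\end{remark}

Finally we define time-dependent barriers. For a c\`adl\`ag path $z$ and a function $b:[0,\infty)\to[0,\infty]$, put
\[
A_t(z,b):=\sup_{s\leq t}\,(z_s-b(s))^+,\qquad\tau(z,b):=\inf\{t\geq0:z_t<A_t(z,b)\},\qquad L_t(z,b):=A_{t\wedge\tau(z,b)}(z,b).
\]
Let $\B$ be the set of lower semicontinuous $b$. The \emph{barrier strategy} at $b\in\B$ is $D^b:=A(X,b)$, and we write $\tau^b$, $L^b$, $\V^b$ for the associated quantities. It is admissible. Indeed, lower semicontinuity makes $D^b$ right-continuous. Moreover, if $X_t<D^b_t$, then $D^b$ does not jump at $t$ and is constant on a right neighbourhood of $t$.

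\section{Solution of \eqref{P2} on a lattice}\label{lattice}

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ integer-valued random variables with $\xi\leq1$. Write $p=\PP(\xi=1)$ and, for $k\geq0$, $q_k=\PP(\xi\leq-k)$ and $\pi_k=\PP(\xi=-k)$. In this section we assume
\begin{equation}\label{dLC}
q_k>0\text{ for all }k,\qquad\frac{q_1}{q_0}<\frac{q_2}{q_1}\leq\frac{q_3}{q_2}\leq\cdots.
\end{equation}
These ratios are less than one because $q_k\to0$. Hence $\pi_k=q_k(1-q_{k+1}/q_k)$ is positive and non-increasing.

The reserves take values in $\N_0=\{0,1,\dots\}$, and the state $0$ means ruin. At step $j$ the company holds $U_j$, keeps $W_j\in\{0,\dots,U_j\}$ and pays the rest. Then
\[
U_{j+1}=(W_j+\xi_{j+1})^+\,\one_{\{W_j\geq1\}}.
\]
A \emph{policy} chooses $W_j$ using $\xi_1,\dots,\xi_j$ and an initial randomization independent of the steps. The randomization may also determine $U_0$. Put $L_j=\sum_{l\leq j}(U_l-W_l)$ and $\zeta=\inf\{j:W_j=0\}$.

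Fix a horizon $N$ and weights $w_0>\dots>w_N>w_{N+1}=0$ and $\gamma_0,\dots,\gamma_N\geq0$. The lattice version of \eqref{P2} is to maximize
\begin{equation}\label{dP2}
\E\sum_{j=0}^N\Big(w_j(U_j-W_j)+\gamma_j\one_{\{\zeta>j\}}\Big).
\end{equation}
Value functions are set equal to zero on $\{x\leq0\}$. Let $Pv(x)=\E[v(x+\xi)]$ for $x\geq1$ and $Pv(x)=0$ for $x\leq0$. Let $\one$ be the indicator of $\{x\geq1\}$ and $\nabla v(x)=v(x)-v(x-1)$. The optimal value from $U_0=x$ is $v_0(x)$, where $v_{N+1}=0$ and
\begin{equation}\label{bellman}
v_j(x)=\max_{0\leq y\leq x}\big\{Pv_{j+1}(y)+\gamma_j\one(y)+w_j(x-y)\big\}.
\end{equation}
A policy is optimal if and only if it almost surely selects a maximizer in \eqref{bellman} at each step.

\begin{prop}\label{concave}
Assume \eqref{dLC} and one of the conditions
\[
\text{\rm(a)}\quad\E[\xi]\geq0,\qquad\qquad\text{\rm(b)}\quad\gamma_0\geq\gamma_1\geq\dots\geq\gamma_N.
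\]
Then, for each $j\leq N$, the function $v_j$ is non-decreasing and concave on $\N_0$. Moreover, there is $\beta_j\in\N_0\cup\{\infty\}$ such that, for every $x$, the maximizers in \eqref{bellman} belong to $\{x\wedge\beta_j,\,x\wedge(\beta_j+1)\}$.
\end{prop}

\begin{proof}
Fix one of the two cases. Given $v$, let $F=Pv-v$. Call a point $x\geq1$ \emph{regular} for $v$ if
\[
F(x)\leq F(x+1),\qquad\text{or we are in case (a) and }F(x)\leq0.
\]
We prove by backward induction that $(v,w)=(v_j,w_j)$ has the following property.
\begin{itemize}
\item[(H)] For every $x\geq1$ we have $\nabla v(x)\geq w$. If $x\geq1$ and $\nabla v(x+1)>w$, then $x$ is regular for $v$ and $\nabla v(x)>\nabla v(x+1)$.
\end{itemize}
Property (H) implies that $v$ is non-decreasing and concave on $\N_0$, and it is trivial for $j=N+1$. Assume it for $(v,w)=(v_{j+1},w_{j+1})$. Write $\hat v=v_j$, $\hat w=w_j$, $\gamma=\gamma_j$ and $f=Pv+\gamma\one$.

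Let $u=\nabla v$ and $d(x)=u(x)-u(x+1)$. Then $d\geq0$ on $\{x\geq1\}$ and $d=0$ on $\{x<0\}$. The only value that can be negative is $d(0)=-v(1)$. For a sequence $\alpha=(\alpha_k)_{k\geq0}$ put $(\alpha*d)(x)=\sum_{k=0}^x\alpha_kd(x-k)$. If $\alpha,\alpha'$ are positive sequences and $\alpha_k/\alpha'_k$ is non-increasing, then for $x\geq1$
\begin{equation}\label{sign}
(\alpha*d)(x)\geq\frac{\alpha_x}{\alpha'_x}\,(\alpha'*d)(x)+\Big(\frac{\alpha_0}{\alpha'_0}-\frac{\alpha_x}{\alpha'_x}\Big)\alpha'_0\,d(x).
\end{equation}
Indeed, the terms $k=0$ and $k=x$ agree on the two sides, and the others are compared one by one. (This is an elementary case of variation diminishing \cite{Kar}.)

Set $r_k=q_{k+1}$ and $M_k=p-\sum_{l=1}^kq_l$. Since $u(x+1-k)=-\sum_{l\geq k}d(x-l)$, we have for $x\geq1$
\begin{align}
F(x)&=p\,u(x+1)-\sum_{k\geq1}q_k\,u(x+1-k)=-(M*d)(x),\label{id1}\\
\nabla f(x+1)-u(x+1)&=F(x+1)-F(x)=(r*d)(x)-p\,d(x+1),\label{id2}\\
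\nabla f(x)-\nabla f(x+1)&\geq\E[d(x+\xi)]\geq(\pi*d)(x).\label{id3}
\end{align}
The first inequality in \eqref{id3} is an equality for $x\geq2$. For $x=1$ it holds because $f(0)=0\leq\E[v(\xi)]+\gamma$.

\smallskip
\emph{Step 1. If $x\geq1$ and $\nabla f(x+1)>w$, then $x$ is regular for $v$ and $\nabla f(x)>\nabla f(x+1)$.}

We first check that $(r*d)(x)\geq0$ at every regular point. If $F(x)\leq F(x+1)$, this follows from \eqref{id2}. Otherwise we are in case (a), and $(M*d)(x)\geq0$ by \eqref{id1}. In this case
\[
\frac{M_k}{r_k}=\frac{\E[\xi]}{q_{k+1}}+\sum_{l\geq0}\frac{q_{k+1+l}}{q_{k+1}}
\]
is positive and non-decreasing in $k$, by \eqref{dLC}. So \eqref{sign} with $(\alpha,\alpha')=(r,M)$ gives $(r*d)(x)\geq0$.

Now let $\nabla f(x+1)>w$. If $u(x+1)>w$, then by (H) the point $x$ is regular and $d(x)>0$. If $u(x+1)=w$, then \eqref{id2} gives $F(x+1)>F(x)$, so $x$ is regular, and also $(r*d)(x)>0$. In both situations $d(x)$ and $(r*d)(x)$ are non-negative and one of them is positive. The sequence $\pi_k/r_k=q_k/q_{k+1}-1$ is positive and non-increasing, and $\pi_0/r_0>\pi_x/r_x$. Thus \eqref{sign} with $(\alpha,\alpha')=(\pi,r)$ gives $(\pi*d)(x)>0$, and we conclude by \eqref{id3}.

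\smallskip
\emph{Step 2. The maximizers.}

As $\hat w>w$, Step 1 shows that $\{x\geq1:\nabla f(x)>\hat w\}=\{x:1\leq x\leq\beta\}$ for some $\beta\in\N_0\cup\{\infty\}$. It also shows that $\nabla f(x)<\hat w$ for $x\geq\beta+2$, since otherwise $\nabla f(x-1)>\hat w$. This proves the claim on the maximizers, with $\beta_j=\beta$. It follows that $\hat v=f$ on $[0,\beta]$ and $\nabla\hat v=\hat w$ above $\beta$. By Step 1, property (H) holds for $(\hat v,\hat w)$ once we know that the points $1\leq x<\beta$ are regular for $\hat v$. We may assume $\beta\geq2$.

\smallskip
\emph{Step 3. The shape of $\Delta:=\hat v-v-\gamma\one$.}

On $[0,\beta]$ we have $\Delta=F$, and the points $1\leq x<\beta$ are regular for $v$ by Step 1. If $\beta<\infty$, then $\nabla\Delta=\hat w-u$ above $\beta$, so $\Delta$ is convex on $[\beta,\infty)$. Suppose that $\Delta$ fails to be non-decreasing there. Then $u(\beta+1)>\hat w\geq\nabla f(\beta+1)$. So $\beta$ is regular for $v$ by (H), while $F(\beta+1)<F(\beta)$ by \eqref{id2}. This is only possible in case (a) with $\Delta(\beta)=F(\beta)\leq0$. A convex sequence that starts at a non-positive value has a non-decreasing positive part. We conclude that in case (a) the positive part $\Delta^+$ is non-decreasing on $\Z$, and in case (b) $\Delta$ itself is non-decreasing on $[1,\infty)$.

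\smallskip
\emph{Step 4. Regularity for $\hat v$.}

Let $\hat F=P\hat v-\hat v$. Since $\hat v=f$ on $[1,\beta]$,
\begin{equation}\label{Fhat}
\hat F(x)=P(\hat v-v)(x)-\gamma=P\Delta(x)-\gamma q_x,\qquad1\leq x\leq\beta.
\end{equation}
In case (b) both sequences of weights are non-increasing, so $\hat v\geq v$ by backward induction in \eqref{bellman}. With Step 3 this shows that $\hat v-v$ is non-decreasing on $\Z$. Hence $\hat F$ is non-decreasing on $[1,\beta]$.

In case (a), let $1\leq x<\beta$ and $\hat F(x)>0$. Then $P\Delta(x)>0$, so $\Delta(y)>0$ for some $y\leq x+1$. By Step 3 the negative part $\Delta^-$ vanishes on $[x+1,\infty)$. Since $\pi$ is non-increasing,
\[
P\Delta^-(x+1)=\sum_{y=1}^x\pi_{x+1-y}\,\Delta^-(y)\leq\sum_{y=1}^x\pi_{x-y}\,\Delta^-(y)=P\Delta^-(x).
\]
Also $P\Delta^+(x+1)\geq P\Delta^+(x)$ and $q_{x+1}\leq q_x$. Therefore $\hat F(x+1)\geq\hat F(x)$ by \eqref{Fhat}. This completes the induction.
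\end{proof}

Because Proposition \ref{concave} holds for all weights, it lets us compare policies at all dates at once. Let $S_j=S_0+\xi_1+\dots+\xi_j$ with $S_0\in\N_0$ fixed. For a sequence $\beta=(\beta_j)_{j\geq0}$ in $\N_0\cup\{\infty\}$, put $A_j=\max_{l\leq j}(S_l-\beta_l)^+$ and $\zeta^\beta=\inf\{j:S_j<A_j\}$.

\begin{prop}\label{ddom}
Assume \eqref{dLC} and consider a policy with $\E[U_0]\leq S_0$. There is a deterministic sequence $\beta$ such that, for all $j\leq N$,
\[
\E[A_{j\wedge\zeta^\beta}]\geq\E[L_j]\qquad\text{and}\qquad\E[\zeta^\beta\wedge(j+1)]\geq\E[\zeta\wedge(j+1)].
\]
If $\E[\xi]\geq0$, it can be chosen so that also $\PP(\zeta^\beta>j)\geq\PP(\zeta>j)$ for all $j\leq N$.
\end{prop}

\begin{proof}
Define the \emph{profile} of a policy as the vector $(\E[L_j],s_j)_{j\leq N}$. Here $s_j=\PP(\zeta>j)$ if $\E[\xi]\geq0$, and $s_j=\sum_{l\leq j}\PP(\zeta>l)=\E[\zeta\wedge(j+1)]$ otherwise. Let $z$ be the profile of the given policy. From $U_0=S_0$ only finitely many states can be reached in $N$ steps. So the profiles of the deterministic Markov policies started at $S_0$ span a polytope $\mathcal P$. Each point of $\mathcal P$ is the profile of a randomized policy started at $S_0$.

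Let $\ell$ be a vector with strictly positive entries. Its scalar product with a profile has the form \eqref{dP2}, with weights that satisfy the hypotheses of Proposition \ref{concave}. By Jensen's inequality,
\[
\ell\cdot z\leq\E[v_0(U_0)]\leq v_0(S_0)=\max_{z'\in\mathcal P}\ell\cdot z'.
\]
By continuity, $\ell\cdot z\leq\max_{\mathcal P}\ell\cdot z'$ for all $\ell\geq0$. By separation, $\{z'\in\mathcal P:z'\geq z\}$ is not empty. Let $z^*$ maximize the sum of the coordinates on this set. Linear programming duality gives $\ell'\geq0$ such that $z^*$ maximizes $\sum_k(1+\ell'_k)z'_k$ over all of $\mathcal P$. (This is the classical argument of \cite{Ise}.)

A policy started at $S_0$ with profile $z^*$ is therefore optimal for a problem covered by Proposition \ref{concave}. Mark its quantities with a star. Let $\beta_0,\dots,\beta_N$ be given by that proposition, and let $\beta_j=\infty$ for $j>N$. For $j\leq\zeta^*\wedge N$ we have $U^*_j=(S_j-L^*_{j-1})^+$, with $L^*_{-1}=0$. Hence, almost surely,
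\[
L^*_{j-1}\vee(S_j-\beta_j-1)\leq L^*_j\leq L^*_{j-1}\vee(S_j-\beta_j),
\]
and by induction $A_j-1\leq L_j^*\leq A_j$. If moreover $j<\zeta^*$, then $S_j-A_j\geq S_j-L_j^*-1=W^*_j-1\geq0$. Thus $\zeta^\beta\geq\zeta^*\wedge(N+1)$, and $L_j^*=L^*_{j\wedge\zeta^*}\leq A_{j\wedge\zeta^\beta}$ for $j\leq N$. The result follows from $z^*\geq z$.
\end{proof}

\section{Solution of \eqref{P1}}\label{gap}

To return to continuous time we use the compactness of the set of barriers, an idea familiar from Root's solution of the Skorokhod embedding problem \cite{Root}. Functions $b_n:[0,\infty)\to[0,\infty]$ \emph{epi-converge} to $b$ if, for each $s$, we have $\liminf b_n(s_n)\geq b(s)$ for all sequences $s_n\to s$, and $b_n(s_n)\to b(s)$ for at least one of them. Every sequence of functions has a subsequence that epi-converges to an element of $\B$, and epi-convergence makes $\B$ a compact metrizable space; see \cite[Chapter 5]{Beer} and \cite[Chapter 7]{RW}.

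The next proposition shows that one barrier does at least as well as the coin toss of Remark \ref{weak}, at all dates simultaneously.

\begin{prop}\label{dom}
Assume \eqref{LC}. Let $D^1,D^2$ be admissible for the initial capitals $x_1,x_2$. Let $\vartheta_1,\vartheta_2\geq0$ add up to one, and put $x=\vartheta_1x_1+\vartheta_2x_2$. There is $b\in\B$ such that, for all $t\geq0$,
\begin{enumerate}[(i)]
\item $\E_x[L^b_t]\geq\sum_k\vartheta_k\E_{x_k}[L_t^{D^k}]$,
\item $\E_x[\tau^b\wedge t]\geq\sum_k\vartheta_k\E_{x_k}[\tau^{D^k}\wedge t]$, and
\item if $\mu\geq0$, then $\PP_x(\tau^b\geq t)\geq\sum_k\vartheta_k\PP_{x_k}(\tau^{D^k}\geq t)$.
\end{enumerate}
Consequently $\V^b(x)\geq\sum_k\vartheta_k\V^{D^k}(x_k)$ for every discount function, and
\begin{equation}\label{gdom}
\E_x[g(\tau^b)]\geq\sum_k\vartheta_k\E_{x_k}[g(\tau^{D^k})]
\end{equation}
for every concave constraint function $g$. If $\mu\geq0$, then \eqref{gdom} holds for every constraint function.
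\end{prop}

\begin{proof}
Take the random walks of Lemma \ref{walks}, with space step $1/n$ and time step $h_n$. For $k=1,2$, take the policies that Lemma \ref{transfer} associates with $D^k$, with initial states $i_n^k$. Follow the $k$-th policy with probability $\vartheta_k$. Apply Proposition \ref{ddom} to this mixture, with $S_0=\lceil\vartheta_1i^1_n+\vartheta_2i_n^2\rceil$ and $N=n/h_n$, and call the resulting sequence $\beta^n$. Put
\[
Z^n_t=\frac1nS_{\lfloor t/h_n\rfloor},\qquad b_n(t)=\frac1n\beta^n_{\lfloor t/h_n\rfloor}.
\]
Then $\tau(Z^n,b_n)=h_n\zeta^{\beta^n}$ and $L_t(Z^n,b_n)=\frac1nA_{\lfloor t/h_n\rfloor\wedge\zeta^{\beta^n}}$. Proposition \ref{ddom} and Lemma \ref{transfer} give, for $t>0$,
\begin{align*}
\liminf_n\E[L_t(Z^n,b_n)]&\geq\textstyle\sum_k\vartheta_k\E_{x_k}[L^{D^k}_{t-}],\\
\liminf_n\E[\tau(Z^n,b_n)\wedge t]&\geq\textstyle\sum_k\vartheta_k\E_{x_k}[\tau^{D^k}\wedge t],\\
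\liminf_n\PP(\tau(Z^n,b_n)\geq t)&\geq\textstyle\sum_k\vartheta_k\PP_{x_k}(\tau^{D^k}>t)\qquad\text{if }\mu\geq0.
\end{align*}
For the second line we also used $\E[\tau\wedge t]=\int_0^t\PP(\tau>s)ds$ and Fatou's lemma.

Pass to a subsequence along which $b_n$ epi-converges to some $b\in\B$. By Lemma \ref{walks} and Skorokhod's representation theorem, we may assume that $Z^n\to X$ almost surely, with $X_0=x$. The variables $L_t(Z^n,b_n)\leq\sup_{s\leq t}Z^n_s$ are uniformly integrable. By Lemma \ref{usc} and the reverse Fatou lemma, the three left-hand sides above are at most $\E_x[L_t^b]$, $\E_x[\tau^b\wedge t]$ and $\PP_x(\tau^b\geq t)$ respectively. This proves (ii). Right limits in $t$ give (i), and left limits give (iii), which is trivial at $t=0$.

Integrating (i) against $\nu$ compares the values. If $\mu\geq0$, then (iii) extends to $t=\infty$. It implies \eqref{gdom}, because each non-empty level set $\{g\geq y\}$ is an interval $[t,\infty]$. If $\mu<0$, all ruin times are finite. A concave $g$ can be written on $[0,\infty)$ as $g(s)=g(0)+\int_{(0,\infty]}(s\wedge t)\,\kappa(dt)$ with $\kappa$ a positive measure, so (ii) implies \eqref{gdom}.
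\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Assume \eqref{LC}. Let $w$ be a discount function and $(g_i)_{i\in I}$ any family of constraint functions. Suppose that $\mu\geq0$, or that all the $g_i$ are concave. Then the following hold for all $x\geq0$ and all $K\in\R^I$.
\begin{enumerate}[(i)]
\item There is no duality gap: $V(x)=\inf_{\Lambda\geq0}V_\Lambda(x)$.
\item Problem \eqref{P1} is feasible if and only if $K_i\leq\E_x[g_i(\tau^\infty)]$ for all $i$. In that case it is solved by the barrier strategy at some $b^*\in\B$.
\item The value of \eqref{P1} is jointly concave in $(x,K)$.
\item If $I$ is finite and $K_i<\E_x[g_i(\tau^\infty)]$ for all $i$, then \eqref{D} has a solution $\Lambda^*$. The barrier $b^*$ solves \eqref{P2} with $\Lambda^*$, and $\Lambda_i^*\big(\E_x[g_i(\tau^{b^*})]-K_i\big)=0$ for all $i$.
\end{enumerate}
\end{thm}

\begin{proof}
The criterion for feasibility follows from $\tau^D\leq\tau^\infty$. Let $v^*=\inf_\Lambda V_\Lambda(x)$. Then $v^*\leq V_0(x)<\infty$. If $v^*=-\infty$, then $V(x)=-\infty$ by Remark \ref{weak}, and \eqref{P1} is infeasible. So assume that $v^*$ is finite. For (i) and (ii) it is enough to find a feasible barrier with value at least $v^*$.

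By Lemma \ref{usc} with $Z^n=X$, the bounds \eqref{bounds} and the reverse Fatou lemma, the maps $b\mapsto\V^b(x)$ and $b\mapsto\E_x[g_i(\tau^b)]$ are upper semicontinuous on $\B$. For a finite set $J\subset I$, let
\[
\mathcal C_J=\big\{(v,k)\in\R\times\R^J:\text{ for some }D\in\Theta,\ v\leq\V^D(x)\text{ and }k_i\leq\E_x[g_i(\tau^D)]\text{ for all }i\in J\big\}.
\]
By Proposition \ref{dom}, this set is convex, and $D$ may be restricted to barrier strategies in its definition. Since $\B$ is compact, it is also closed.

Suppose that $(v^*,(K_i)_{i\in J})\notin\mathcal C_J$. Strict separation gives numbers $\alpha$ and $(\Lambda_i)_{i\in J}$ with
\[
\sup_{D\in\Theta}\Big\{\alpha\V^D(x)+\sum_{i\in J}\Lambda_i\E_x[g_i(\tau^D)]\Big\}<\alpha v^*+\sum_{i\in J}\Lambda_iK_i.
\]
They are non-negative, because $\mathcal C_J$ is stable under decreasing any coordinate. As $\V^D(x)$ is bounded in $D$, the inequality survives a small increase of $\alpha$. So we may assume $\alpha>0$ and rescale to $\alpha=1$. Then $V_\Lambda(x)<v^*$, a contradiction.

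Hence the closed subsets $\{b:\V^b(x)\geq v^*\}$ and $\{b:\E_x[g_i(\tau^b)]\geq K_i\}$, $i\in I$, of $\B$ have the finite intersection property. They have a common point $b^*$, which proves (i) and (ii).

For (iii), apply Proposition \ref{dom} to optimal strategies for two feasible pairs $(x_1,K^1)$ and $(x_2,K^2)$.

In (iv), the map $\Lambda\mapsto V_\Lambda(x)$ is lower semicontinuous and is at least $\sum_i\Lambda_i(\E_x[g_i(\tau^\infty)]-K_i)$, which tends to infinity with $|\Lambda|$. So it has a minimizer $\Lambda^*$. Then
\[
V(x)=\V^{b^*}(x)\leq\V^{b^*}_{\Lambda^*}(x)\leq V_{\Lambda^*}(x)=V(x),
\]
and equality throughout gives the remaining claims.
\end{proof}

In the Cram\'er--Lundberg model neither hypothesis can be weakened.

\begin{thm}\label{converse}
Consider the model \eqref{CL}, with $c$, $\lambda$ and $G$ fixed. Assume that $G$ is continuous and has finite mean.
\begin{enumerate}[(i)]
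\item Strong duality holds for all $x$, $K$, $w$ and all families of concave constraint functions if and only if $\bar G$ is log-convex.
\item Strong duality holds for all $x$, $K$, $w$ and all families of constraint functions if and only if $\bar G$ is log-convex and $c\geq\lambda\E[Y_1]$.
\end{enumerate}
One feasible constraint is enough to produce a gap. If $\bar G$ is not log-convex, it can be taken of the form $\E_x[\tau^D\wedge H]\geq K$. If $c<\lambda\E[Y_1]$ and $w(t)=e^{-\delta t}$ with any $\delta>0$, then for suitable $x=x(T)$ the constraint $\PP_x(\tau^D\geq T)\geq\frac12$ gives a gap that grows at least linearly as $T\to\infty$.
\end{thm}

\begin{proof}
Sufficiency is Theorem \ref{main}, so it remains to construct the two gaps. On $\{t<T_1\}$ the controlled surplus $X_t-D_t$ is a deterministic function $y(t)$. By admissibility, $0\leq y(t)\leq y(s)+c(t-s)$ for $s\leq t$.

\smallskip
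\emph{Case 1: $\mu<0$ and $w(t)=e^{-\delta t}$.} Define $\eta>0$ by
\[
\int_0^\infty\delta e^{-\delta t}\max\{\tfrac12,e^{-\lambda t}\}\,dt=\tfrac12+\eta,
\]
and let $x=(1+\eta)|\mu|T$. By the law of large numbers, $p_T:=\PP_x(\tau^\infty\geq T)\to1$ as $T\to\infty$. So the constraint is feasible for large $T$. Apply Remark \ref{weak} to the strategy that pays nothing, with weight $1/(2p_T)$, and the strategy that pays $x$ at time zero. This gives
\begin{equation}\label{dualT}
\limsup_{T\to\infty}\frac{x-\inf_\Lambda V_\Lambda(x)}{T}\leq|\mu|\Big(\frac12+\frac\eta2\Big).
\end{equation}

Now take any feasible $D$ for each large $T$, and fix $t\geq0$ and $\epsilon\in(0,|\mu|)$. For $T>t$ we have $L_t^D\leq X_{T-}$ on $\{\tau^D\geq T\}$, and $(x-X_{T-})/T\to|\mu|$ in probability. So the event
\[
B=\{x-L_t^D\geq(|\mu|-\epsilon)T\}
\]
has probability at least $\frac12-o(1)$. If $e^{-\lambda t}>\frac12$, then $\PP_x(B\cap\{T_1>t\})>0$ for large $T$. As $L^D_t$ is constant on $\{T_1>t\}$, the event $B$ then contains $\{T_1>t\}$ up to a null set. Since $x-L^D_t\geq-ct$ always, we get
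\[
\liminf_{T\to\infty}\frac{\E_x[x-L_t^D]}{T}\geq|\mu|\max\{\tfrac12,e^{-\lambda t}\}.
\]
Integrate against $\delta e^{-\delta t}dt$ and use Fatou's lemma. The result is $\liminf_T(x-V(x))/T\geq|\mu|(\frac12+\eta)$. By \eqref{dualT}, the gap is at least $|\mu|\eta T/2-o(T)$.

\smallskip
\emph{Case 2: $\bar G$ is not log-convex.} Let $m(y)=\E[Y_1\wedge y]$. Take $y_1<y_2$, $a>0$ and $\varphi=m+a\bar G$ from Lemma \ref{bitangent}. Let $x=y_2$, and let $y_*$, $m_*$, $G_*$ be the averages of $y$, $m(y)$, $\bar G(y)$ over $y\in\{y_1,y_2\}$. Then
\[
0<G_*<\bar G(y_1),\qquad m_*+aG_*=\varphi_*:=\min_{[0,x]}\varphi.
\]
Fix $\epsilon\in(0,1)$. For small $h>0$ let $H=h/\epsilon^2$, $g(t)=t\wedge H$ and $w=\epsilon\lambda h\one_{\{0\}}+\one_{[0,h]}$. Define the cost and the risk of a strategy by
\[
C(D)=\epsilon(x-D_0)+\frac{x+ch-\E_x[L^D_h]}{\lambda h},\qquad
R(D)=\frac{\E_x[(H-\tau^D)^+]}{\lambda hH}-\frac{(H-h)^2}{2hH}.
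\]
They are decreasing affine functions of $\V^D(x)$ and $\E_x[g(\tau^D)]$ respectively. The constant subtracted in $R$ depends only on $\epsilon$. We choose $K$ so that the constraint reads $R(D)\leq G_*$.

For $k=1,2$, let $D^k$ pay $x-y_k$ at time $0$, the whole surplus at time $h$ if ruin has not occurred, and nothing else. Two or more claims occur in $[0,H]$ with probability $O(h^2)$. Conditioning on the first claim, we find as $h\to0$ that
\[
C(D^k)\to\epsilon y_k+m(y_k),\qquad R(D^k)\to(1-\epsilon^2/2)\bar G(y_k).
\]
For small $h$ the average of the two risks is below $G_*$, and in particular the constraint is feasible. Suppose that none of these feasible problems has a gap. By Remark \ref{weak} there are strategies $D^{(h)}$ with
\begin{equation}\label{nogap}
R(D^{(h)})\leq G_*,\qquad\limsup_{h\to0}C(D^{(h)})\leq\epsilon y_*+m_*.
\end{equation}

Let $y_h(\cdot)$ be the surplus of $D^{(h)}$ before the first claim. On $\{T_1>h\}$, the dividends received up to time $h$ equal $x+ch-y_h(h)$. On $\{T_1\leq h\}$ they are at most $x+ch-(Y_1\wedge y_h(T_1-))$, whether or not the first claim causes ruin. It does cause ruin if $Y_1>y_h(T_1-)$. Therefore
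\begin{align*}
C(D^{(h)})&\geq\epsilon y_h(0)+e^{-\lambda h}\Big(\frac1h\int_0^hm(y_h(t))\,dt+\frac{y_h(h)}{\lambda h}\Big),\\
R(D^{(h)})&\geq e^{-\lambda H}\,\frac{1-\epsilon^2}{h}\int_0^h\bar G(y_h(t))\,dt-\frac{(H-h)^2}{2hH}\Big(1-e^{-\lambda H}\bar G(y_h(h)+cH)\Big).
\end{align*}
The first bound and \eqref{nogap} force $y_h(h)\to0$. So the last term of the second bound tends to zero.

Along a subsequence, $y_h(0)$ converges to some $y^\epsilon\leq x$, and the image under $y_h$ of the uniform law on $[0,h]$ converges weakly to a law $\chi^\epsilon$ on $[0,y^\epsilon]$. From \eqref{nogap} and $\bar G\leq1$ we get
\[
\epsilon y^\epsilon+\int m\,d\chi^\epsilon\leq\epsilon y_*+m_*,\qquad\int\bar G\,d\chi^\epsilon\leq G_*+\epsilon^2.
\]
Adding $a$ times the second inequality to the first gives
\[
\epsilon y^\epsilon+\int(\varphi-\varphi_*)\,d\chi^\epsilon\leq\epsilon y_*+a\epsilon^2.
\]
Hence $y^\epsilon\leq y_*+a\epsilon$, and $\int(\varphi-\varphi_*)d\chi^\epsilon\to0$ as $\epsilon\to0$. A weak limit point $\chi$ of $\chi^\epsilon$ is thus carried by the minimizers of $\varphi$ that lie in $[0,y_*]$. These all lie in $[0,y_1]$. We obtain $\bar G(y_1)\leq\int\bar G\,d\chi\leq G_*$, a contradiction.
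\end{proof}

\section{Examples}\label{examples}

We look at three kinds of constraint, assuming \eqref{LC} throughout.

First, let $w(t)=e^{-\delta t}$ and $g(t)=\int_0^te^{-\delta s}ds$. This $g$ is concave, so Theorem \ref{main} applies whatever the sign of $\mu$. For exponential claims, part (i) is \cite[Theorem 4.2]{HJ}. For completely monotone jump densities it is \cite[Theorem 4.12]{HJM}. The rate in $g$ need not equal $\delta$, and any number of rates may be imposed together.

Second, consider the model \eqref{CL} with $c\geq\lambda\E[Y_1]$ and the constraints
\[
\PP_x(\tau^D\geq t)\geq K_t,\qquad t\in I\subset[0,\infty].
\]
They cover a one-year solvency requirement, a schedule of requirements for several horizons, and the requirement that $\tau^D$ stochastically dominate a given lifetime, in the spirit of \cite{DR}. A finite constant barrier $b$ gives $\PP_x(\tau^b\geq t)\leq e^{-\lambda\bar G(b)t}$, so it may happen that no such barrier is feasible. By Theorem \ref{main}, a time-dependent barrier $b^*$ is optimal whenever the constraints can be met.

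Suppose in addition that $I\subset(0,\infty)$ is compact, $t\mapsto K_t$ is continuous, and $K_t<\PP_x(\tau^\infty\geq t)$ on $I$. Then there is an optimal multiplier in the form of a measure. Ruin only occurs at claim times, so $t\mapsto\PP_x(\tau^D\geq t)$ is continuous for every $D$. Regard multipliers as measures on $I$. Since
\[
V_\Lambda(x)\geq\Lambda(I)\min_{t\in I}\big(\PP_x(\tau^\infty\geq t)-K_t\big),
\]
a minimizing sequence for \eqref{D} has bounded mass. A weak limit point $\Lambda^*$ satisfies
\[
\V^D(x)+\int_I\big(\PP_x(\tau^D\geq t)-K_t\big)\Lambda^*(dt)\leq V(x)\qquad\text{for all }D\in\Theta.
\]
Taking $D=D^{b^*}$ shows that $b^*$ maximizes the left-hand side, and that $\Lambda^*$ is carried by the dates at which the constraint binds.

Third, consider the constraint $\E_x[\tau^D]\geq K$ raised in \cite{HJ}, again in the model \eqref{CL}. If $c<\lambda\E[Y_1]$, then $\psi(\theta)<0$ for small $\theta>0$, and $\PP_x(\tau^\infty>t)\leq\PP_x(X_t\geq0)\leq e^{\theta x+t\psi(\theta)}$. So $g(t)=t$ is a concave constraint function and Theorem \ref{main} applies.

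If $c\geq\lambda\E[Y_1]$, this constraint does not lower the supremum at all. Indeed $\E_y[\tau^\infty]=\infty$ for all $y\geq0$, since otherwise Wald's identity would give $0>\E_y[X_{\tau^\infty}]=y+\mu\E_y[\tau^\infty]\geq0$. Every strategy survives a date $t$ with probability at least $e^{-\lambda t}$. Stopping all payments after $t$ therefore makes the expected time of ruin infinite, and the loss of value vanishes as $t\to\infty$.

\section{Conclusions and future work}\label{concl}

The strong duality found in \cite{HJ} extends to arbitrary families of monotone constraints on the law of the time of ruin, and a deterministic barrier remains optimal once it is allowed to depend on time. In the Cram\'er--Lundberg model, duality in this generality is equivalent to a log-convex claim tail together with a non-negative safety loading. For concave constraints it is equivalent to the first condition alone.

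The optimal barrier depends on the initial capital and is obtained by compactness. We have no formula for it, and its uniqueness and regularity remain open. Our proof that log-convexity is necessary uses a non-exponential discount function, so a weaker condition on the claims may suffice for a fixed discount $e^{-\delta t}$. Transaction costs and upward jumps, treated in \cite{HJM} for a single constraint, are also left for future work.

\appendix

\section{Auxiliary Lemmas}

Convergence of paths is in the Skorokhod $J_1$ topology on $[0,\infty)$. If $Z^n\to X$ and $s_n\to s$, every limit point of $Z^n_{s_n}$ is $X_s$ or $X_{s-}$, where $X_{0-}=X_0$; see \cite[Proposition 3.6.5]{EK}. As $X$ has no upward jumps,
\begin{equation}\label{J1}
X_s\leq\liminf_nZ^n_{s_n}\leq\limsup_nZ^n_{s_n}\leq X_{s-}.
\end{equation}

\begin{lemma}\label{walks}
Assume \eqref{LC}. For all large $n$ there are a time step $h_n\leq1/n$, with $1/h_n$ an integer, and a step law satisfying \eqref{dLC}, with the following properties. If $\mu\geq0$, the steps have non-negative mean. If $S^n$ is the associated walk, started at a point of $\N_0$ with $S^n_0/n\to x$, then $Z^n_t=\frac1nS^n_{\lfloor t/h_n\rfloor}$ converges in law to $X$ under $\PP_x$. For each $t$, the variables $\sup_{s\leq t}Z^n_s$ are uniformly integrable.
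\end{lemma}

\begin{proof}
For $k\geq1$ let
\[
Q_k=\bar\Pi(k/n)+2^{-k}+\Big(\frac{\sigma^2n^2}{2}+n^{3/2}\Big)\one_{\{k=1\}},\qquad Q_+=nc_0+1+\sum_{k=1}^nQ_k.
\]
Then $Q_+>0$ for large $n$. Sums of log-convex sequences are log-convex, and raising the first term preserves log-convexity. So $Q_{k+1}/Q_k$ is non-decreasing. Put $p=h_nQ_+$, $q_0=1-p$ and $q_k=h_nQ_k$ for $k\geq1$. If $h_n$ is small enough, this defines a step law that satisfies \eqref{dLC}. Its mean is $h_n(nc_0+1-\sum_{k>n}Q_k)\geq h_nn\mu$.

For $\theta>0$, summation by parts gives $\E[e^{\theta\xi/n}]=1+h_n\psi_n(\theta)$, where
\[
\psi_n(\theta)=n(e^{\theta/n}-1)\Big(c_0+\frac1n+\frac1n\sum_{k\geq1}Q_k\big(\one_{\{k\leq n\}}-e^{-\theta k/n}\big)\Big).
\]
Inside the bracket, the term $k=1$ tends to $\sigma^2\theta/2$, because $n^{-2}\bar\Pi(1/n)\leq2\int_0^{1/n}y\bar\Pi(y)dy\to0$. The terms $2^{-k}$ contribute $O(1/n)$. The rest is a Riemann sum for the integral in \eqref{psi}, dominated by $2\theta y\bar\Pi(y)$ on $(0,1]$ and by $\bar\Pi(1)e^{-\theta y}$ on $(1,\infty)$. Hence $\psi_n(\theta)\to\psi(\theta)$, and $\E[e^{\theta(Z_1^n-Z^n_0)}]\to e^{\psi(\theta)}$ for all $\theta>0$.

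After tilting by $e^y$, the moment generating functions converge near the origin, so the tilted laws converge weakly. The laws of $Z^n_1-Z^n_0$ then converge vaguely, and hence weakly, to that of $X_1-X_0$. For random walks, convergence at time one implies convergence of the processes, by Skorokhod's theorem \cite[Theorem 16.14]{Kal}. Finally, the maximal inequality for the martingale $e^{S^n_j/n}(1+h_n\psi_n(1))^{-j}$ gives
\[
\PP\Big(\sup_{s\leq t}Z^n_s>y\Big)\leq\exp\big(Z_0^n+t\psi_n(1)^+-y\big),
\]
which proves uniform integrability.
\end{proof}

\begin{lemma}\label{transfer}
Assume \eqref{LC} and let $D$ be admissible for the initial capital $x$. For the walks of Lemma \ref{walks} there are policies with deterministic initial states $i_n$, where $i_n/n\to x$, whose ruin times $\zeta^n$ and dividends $L^n$ satisfy, for all $t>0$,
\[
\liminf_n\PP(h_n\zeta^n>t)\geq\PP_x(\tau^D>t),\qquad\liminf_n\frac1n\E\big[L^n_{\lfloor t/h_n\rfloor}\big]\geq\E_x[L^D_{t-}].
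\]
\end{lemma}

\begin{proof}
Start the walks at $\lfloor nx\rfloor$ and realize them on one probability space so that $Z^n\to X$ almost surely. The process $L=L^D$ is a functional of $X$, so it is defined on this space.

Fix $\eta>0$ and let $\rho=\inf\{t:X_t-L_t<-\eta\}$. Then $\rho\geq\tau^D$. If $\rho=\tau^D<\infty$, the surplus at that time is at most $-\eta$, so $L$ does not jump there. Since $L$ is constant after $\tau^D$, in all cases
\begin{equation}\label{rho}
L_{(t\wedge\rho)-}=L_{t-}.
\end{equation}

Let $k\geq1$ and $r\in\{0,1/k,2/k,\dots,k\}$. The variable $L_r$ is measurable for the completion of $\sigma(X_s:s\leq r)$. So there are bounded continuous functions $\phi_{k,r}\geq0$, each of finitely many values of the path at times in $[0,r]$, such that
\[
\PP_x\Big(\max_r|\phi_{k,r}(X)-L_r|>1/k\Big)\leq2^{-k}.
\]
Put $\Phi^k_t(z)=\max_{r\leq t}\phi_{k,r}(z)$. By the Borel--Cantelli lemma, almost surely,
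\begin{equation}\label{Phi}
\Phi^k(X)\leq L+\eta\ \text{ for all large }k,\qquad\liminf_k\Phi^k_t(X)\geq L_{t-}\ \text{ for all }t.
\end{equation}
Since $X$ has no fixed discontinuities, for each $k$ we have $\Phi^k(Z^n)\to\Phi^k(X)$ uniformly in time, almost surely.

Consider the following policy. It starts at $\lfloor nx\rfloor+\lceil3n\eta\rceil$. At step $j$ it brings the total paid to $\lfloor n\Phi^k_{jh_n}(Z^n)\rfloor$, or pays everything if the reserves do not suffice. It depends only on the past of the walk. Denote its ruin time and dividends by $\zeta^{k,n}$ and $L^{k,n}$.

Let $s<\rho$ and let $k$ be large. If $t_n\to t$ in $[0,s]$, then $\limsup_n\Phi^k_{t_n}(Z^n)\leq\Phi^k_t(X)$, because $\Phi^k(X)$ is non-decreasing and right-continuous. Together with \eqref{J1} and \eqref{Phi}, this gives
\[
\liminf_n\ \inf_{t\leq s}\big(Z^n_t-\Phi^k_t(Z^n)\big)\geq-2\eta.
\]
So for large $n$ the policy survives, and makes all its planned payments, through step $\lfloor s/h_n\rfloor$. By \eqref{rho} and \eqref{Phi}, almost surely,
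\[
\liminf_k\liminf_nh_n\zeta^{k,n}\geq\tau^D,\qquad\liminf_k\liminf_n\frac1nL^{k,n}_{\lfloor t/h_n\rfloor}\geq L_{t-}.
\]
By Fatou's lemma, the two inequalities of the statement hold with $\liminf_k\liminf_n$ in place of $\liminf_n$.

It remains to diagonalize. Enumerate the positive rationals. For each $l\geq1$ take $\eta=1/l$. Choose $k_l$, and then $n_l>n_{l-1}$, so that for all $n\geq n_l$ both inequalities hold up to an error $1/l$ at the first $l$ rationals. Use this policy for $n_l\leq n<n_{l+1}$. Then $i_n/n\to x$ and the inequalities hold for rational $t$. They extend to all $t>0$ by monotonicity, approaching $t$ from the right in the first and from the left in the second.
\end{proof}

\begin{lemma}\label{usc}
Suppose that $Z^n\to X$ almost surely and that the deterministic functions $b_n:[0,\infty)\to[0,\infty]$ epi-converge to $b\in\B$. Then, almost surely,
\[
\limsup_n\tau(Z^n,b_n)\leq\tau^b\qquad\text{and}\qquad\limsup_nL_t(Z^n,b_n)\leq L_t^b\quad\text{for all }t\geq0.
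\]
\end{lemma}

\begin{proof}
The set $E=\{s>0:b(s)<\liminf_{r\uparrow s}b(r)\}$ is countable. Indeed, for each $s\in E$ there are rationals $r<s$ and $y$ such that $b(s)<y$ and $b>y$ on $(r,s)$, and the pair $(r,y)$ determines $s$. So almost surely $X$ does not jump on $E$. Fix such an outcome for which $Z^n\to X$, and write $A=A(X,b)$ and $A^n=A(Z^n,b_n)$. We claim that
\begin{equation}\label{Alim}
A_{t-}\leq\liminf_nA^n_t\leq\limsup_nA^n_t\leq A_t.
\end{equation}

For $s<t$ choose $s_n\to s$ with $b_n(s_n)\to b(s)$. By \eqref{J1}, $\liminf A^n_t\geq(X_s-b(s))^+$. This gives the lower bound.

For the upper bound, take near-maximizers in the definition of $A^n_t$ and pass to a convergent subsequence. By \eqref{J1} and epi-convergence, $\limsup A^n_t\leq(X_{s-}-b(s))^+$ for some $s\leq t$. If $X$ is continuous at $s$, this is at most $A_t$. Otherwise $s>0$ and $s\notin E$, so there are $r_j<s$ with $r_j\to s$ and $b(r_j)\to b(s)$. Then $X_{s-}-b(s)=\lim_j(X_{r_j}-b(r_j))\leq A_t$. This proves \eqref{Alim}.

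Let $u>\tau^b$. There is $t_0<u$ with $X_{t_0}<A_{t_0}$. By right-continuity, $X_{t-}<A_{t_0}\leq A_{t-}$ for some $t\in(t_0,u)$. By \eqref{J1} and \eqref{Alim}, $Z^n_t<A^n_t$ for large $n$, and so $\tau(Z^n,b_n)<u$. This proves the first assertion. It also gives $\limsup_nL_t(Z^n,b_n)\leq A_{t\wedge u}$ for every $t$. Letting $u\downarrow\tau^b$ proves the second assertion. If $\tau^b=\infty$, it follows directly from \eqref{Alim}.
\end{proof}

\begin{lemma}\label{bitangent}
Let $G$ be continuous with $G(0)=0$ and finite mean, and let $m(y)=\int_0^y\bar G(z)dz$. If $\bar G$ is not log-convex, there are $0\leq y_1<y_2$ and $a>0$ with the following properties: $\bar G(y_1)>\bar G(y_2)$, and $\varphi=m+a\bar G$ attains its minimum over $[0,y_2]$ at $y_1$ and $y_2$ but at no point between them.
\end{lemma}

\begin{proof}
Let $\bar y=\sup\{y:\bar G(y)>0\}$. On $[0,\bar y)$ the function $m$ is $C^1$ with $m'=\bar G>0$. So $\bar G=\Gamma\circ m$ there, for a continuous non-increasing function $\Gamma$ on $[0,\E[Y_1])$.

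Suppose that $\Gamma$ is convex. Then on $(0,\bar y)$ the continuous function $\log\bar G$ has the non-decreasing right derivative $\Gamma'_+\circ m$, so it is convex. A convex function cannot tend to $-\infty$ at a finite point, so $\bar y=\infty$. Thus $\bar G$ is log-convex, contrary to the hypothesis.

Hence $\Gamma$ differs from its greatest convex minorant on some compact interval $[0,s_0]$. Let $(s_1,s_2)$ be a component of the set where they differ. The line through $(s_1,\Gamma(s_1))$ and $(s_2,\Gamma(s_2))$ lies below $\Gamma$ on $[0,s_0]$, and strictly below it on $(s_1,s_2)$. Its slope is not zero, since otherwise the monotone function $\Gamma$ would be constant on $[s_1,s_2]$. Write the slope as $-1/a$ with $a>0$, and take $y_k=m^{-1}(s_k)$.
\end{proof}

\end{document}
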